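# Commitment over Nearly Gaussian Unfair Noisy Channels: Impossibility without Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise makes information-theoretically secure commitment possible, unless a cheating party has too much control over it. For binary unfair noisy channels (UNCs), and for Gaussian UNCs with unconstrained inputs, commitment is known to fail exactly when the parties can simulate the channel over a noiseless link.

We show that this equivalence breaks down arbitrarily close to the Gaussian UNC. Add any positive amount of Laplace noise to the Gaussian noise, keeping the inputs unconstrained and the noise level constant across channel uses. There is then an interval of elasticities on which the channel gives neither commitment nor oblivious transfer, in either direction and with any number of rounds. Yet simulating $n$ uses of the channel, with any fixed error below $1/5$, takes $\Omega(n)$ bit oblivious transfers. We also give an explicit ternary UNC with both properties.

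## I. Introduction

A commitment lets one party fix a value now and disclose it later. Until the disclosure the other party should learn nothing about the value, and at the disclosure the first party should be unable to substitute another. Blum [1] obtained these guarantees under computational assumptions. Against unbounded parties, noiseless conversation cannot provide both.

Noise removes this obstacle, as Crépeau and Kilian [2] showed. Every non-trivial discrete memoryless channel gives commitment [3] and oblivious transfer (OT) [4]. Nascimento *et al.* [5] proved that the Gaussian channel has infinite commitment capacity, and Colomer *et al.* [6] recently showed that $n$ uses of it can commit $\Omega(n\log n)$ bits.

Damgård *et al.* [7] introduced the binary *unfair* noisy channel, whose noise level a cheater can adjust. They proved that it either gives commitment or can be simulated noiselessly. Crépeau *et al.* [8] found its commitment capacity, with a converse for a restricted class of protocols. Cascudo *et al.* [9] obtained OT from every non-trivial elastic channel. Budkuley, Joshi, Mamindlapally and Yadav [10] studied Gaussian noise with variance in $[\gamma^2,\delta^2]$. For unconstrained inputs they showed that commitment is possible if $\delta^2<2\gamma^2$, and that otherwise the channel has a noiseless simulation.

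In each of these models, the only obstruction to commitment is a simulation. We ask how far this extends beyond the Gaussian law, within the following class.

**Definition 1 (Additive UNC).** Let $\mathbb G$ be $\mathbb R$ or $\mathbb Z_3$, and let $(m_\theta)_{\theta\in\mathcal S}$ be probability densities on $\mathbb G$, indexed by a compact interval. The channel adds i.i.d. noise of density $m_\theta$ to Alice's unconstrained inputs and delivers the results to Bob. The *level* $\theta$ is the same in all uses. It is arbitrary and unknown when both parties are honest, and a dishonest party selects it privately. We require that:

1. some member $\mu$ of the family, the *floor*, satisfies $m_\theta=\mu*\nu_\theta$ for every $\theta$, with $\nu_\theta$ a probability law;
2. $\mu$ is positive, has a nowhere vanishing characteristic function and, on $\mathbb R$, has a finite exponential moment;
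3. the characteristic function $\hat m_\theta(t)$ is continuous in $\theta$ for each $t$.

Our main example is the *normal–Laplace UNC*, written $\mathrm{NL}_\beta[\gamma^2,\delta^2]$, whose noise is
$$\theta\,(G+\beta L),\qquad 0<\gamma\le\theta\le\delta .$$
Here $G$ is standard Gaussian and $L$ is independent with density $\frac12e^{-|x|}$. The case $\beta=0$ is the channel of [10]. At every level, the noise is within statistical distance $\beta/\sqrt{2\pi}$ of a Gaussian.

**Contributions:**

- We give an impossibility criterion for commitment and OT over additive UNCs that needs no simulation of the channel (Theorem 1).
- We show that the simulation method of [10] cannot be improved. If an additive UNC has no one-message simulation of that form, then even interactive, approximate simulation has linear cost (Theorem 2).
- For every $\beta>0$, the simulation threshold of the normal–Laplace UNC lies strictly above its commitment threshold (Theorem 3). An explicit ternary channel is likewise neither useful for commitment nor simulable (Theorem 4).

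Our criterion uses the less noisy order of Körner and Marton [11], which we verify through $\chi^2$-divergences as in [12]. Treating part of the noise as known to the cheater goes back to [7], [13], and the converse in [8] also compares two cheaters' observations. The closest result in spirit is the bound information of Pauwels, Gisin and Renner [14]: a correlation that costs secret bits to create but yields no key. The idea of obtaining such a resource from the gap between the less noisy and degraded orders should be credited to that work. It concerns honest parties facing an eavesdropper, whereas our parties distrust each other and tamper with the channel. Primitives that are neither trivial nor complete are also known in secure function evaluation [15]. We know of no published UNC with the two properties proved here.

**Organization of paper:** Sections II and III fix the notation and the model. Section IV states the results and Section V proves them. The Appendix contains the achievability protocol and some tail estimates.

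## II. Notation and Preliminaries

Boldface letters denote vectors of length $n$. We write $\mathrm{SD}$ for statistical distance, $D$ for relative entropy and $h$ for binary entropy. Entropies are in bits. We put $\hat f(t)=\int e^{itz}f(z)\,dz$. On $\mathbb Z_3$, integrals are sums and $t\in\frac{2\pi}3\mathbb Z$. All random variables take values in standard Borel spaces.

Let $N\sim\mu$ and $E\sim\nu$ be independent with positive densities, and let $Z=N+E$ have density $m=\mu*\nu$. We think of $E$ as the elastic part of the noise, which a cheater can remove. The conditional laws of $N$ and $E$ given $Z$ are the channels
$$\mathsf K_N(a|z)=\frac{\mu(a)\nu(z-a)}{m(z)},\qquad \mathsf K_E(b|z)=\frac{\nu(b)\mu(z-b)}{m(z)} .$$

**Definition 2 (Domination).** The density $\nu$ *dominates* $\mu$ if $\mathsf K_E$ is less noisy than $\mathsf K_N$, that is,
$$D(P\mathsf K_N\|Q\mathsf K_N)\le D(P\mathsf K_E\|Q\mathsf K_E)\quad\text{for all laws }P,Q\text{ on }\mathbb G .$$

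We need two elementary facts.

**Claim 1.** Suppose two parties' data are independent given $U$. They exchange finitely many messages, each a function of its sender's data, $U$ and the earlier messages. Then their data are independent given $U$ and the messages.

*Proof.* Conditioning on a function of one of two independent variables leaves them independent. Apply this once per message. ∎

**Claim 2.** Let $g_\kappa(x)=\frac\kappa2e^{-\kappa|x|}$ on $\mathbb R$, and let $g_\kappa$ be uniform on $\mathbb Z_3$. Let $X\sim g_\kappa$ be independent of the floor noise $N\sim\mu$. For every $v$, the law of $N$ given $X+N=v$ is within statistical distance $\omega(\kappa)$ of $\mu$, where $\omega(\kappa)\to0$ as $\kappa\to0$.

*Proof.* On $\mathbb Z_3$ the two laws coincide. On $\mathbb R$, the ratio $g_\kappa(v-a)/g_\kappa(v)$ lies between $e^{-\kappa|a|}$ and $e^{\kappa|a|}$. So both densities are at least $\mu(a)e^{-\kappa|a|}/\mathbb E e^{\kappa|N|}$, whose integral tends to $1$. ∎

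## III. System Model and Problem Description

A protocol uses the UNC $n$ times, interleaved with finitely many messages over a two-way noiseless link. Messages may be real numbers, and $M$ denotes their transcript. Independent variables $K_A,K_B$ comprise the parties' inputs and private randomness. Each message and channel input is a function of what its sender has seen so far. In particular, Bob's messages may depend on his channel outputs. The final views are $V_A=(K_A,M)$, which determines the channel input $\mathbf X$, and $V_B=(K_B,\mathbf Y,M)$.

**Definition 3 (Commitment).** The committer, who may be either party, holds a uniform string $C\in\{0,1\}^k$. After the protocol, the committer reveals by sending an *opening*, a message that names a string. The other party tests the opening against its own view. The scheme is

- *$\epsilon_1$-sound* if, at every level, an honest opening is rejected with probability at most $\epsilon_1$;
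- *$\epsilon_2$-concealing* if the other party's view before the reveal has mutual information at most $\epsilon_2$ with $C$, whatever its strategy;
- *$\epsilon_3$-binding* if, for any cheating committer and any two openings computed from its view, the probability that they name different strings and are both accepted is at most $\epsilon_3$.

**Definition 4 (Oblivious transfer).** The sender, who may be either party, holds independent uniform bits $F_0,F_1$, and the receiver holds $j\in\{0,1\}$. We impose only the following requirements.

- At every level and for each $j$, the honest receiver outputs $F_j$ except with probability $\epsilon_1$.
- A receiver who selects the level and adds noise of its own, but otherwise runs the honest program, learns at most $\epsilon_2$ bits about $F_{1-j}$.
- The views of any cheating sender under $j=0$ and $j=1$ are within statistical distance $\epsilon_3$.

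We now define simulation. A cheater loses nothing by selecting the floor, since it can reproduce any other level by adding noise of law $\nu_\theta$ itself. Below, $\mathbf N\sim\mu^{\otimes n}$ is independent of everything else.

**Definition 5 (Simulation).** An *$(n,\ell,\epsilon)$-simulation* is a protocol over the noiseless link in which Alice has input $\mathbf x\in\mathbb G^n$ and Bob outputs $\mathbf Y$. Beforehand, a trusted dealer gives them correlated strings $R_A,R_B$ of total length $\ell$ bits, independent of the input. There must be randomized maps $\mathsf{Sim}_A,\mathsf{Sim}_B$ such that, for every $\mathbf x$, each of the following holds up to statistical distance $\epsilon$.

- **(S1)** $\mathbf Y-\mathbf x$ has law $m_\theta^{\otimes n}$ for some $\theta\in\mathcal S$, or a mixture of such laws.
- **(S2)** Bob's view has the law of $\mathsf{Sim}_B(\mathbf x+\mathbf N)$.
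- **(S3)** The pair (Alice's view, $\mathbf Y$) has the law of $(\tilde V,\mathbf W+\mathbf N)$, where $(\tilde V,\mathbf W)=\mathsf{Sim}_A(\mathbf x)$.

These are the three cases checked in the proof of [10, Lemma 1], restricted to cheaters who follow the protocol and keep their views. The restriction only strengthens a lower bound. Four dealt bits replace one bit OT [16], so a lower bound on $\ell$ also bounds the number of OTs needed.

## IV. Our Main Results

We begin with the impossibility criterion.

**Theorem 1 (Impossibility).** Consider an additive UNC for which some $\nu_\theta$ has a positive density that dominates $\mu$. The following hold for every $n$, any number of rounds and either direction.

(i) Every commitment scheme with $\eta:=2\epsilon_1+\epsilon_3\le\frac12$ has $\epsilon_2\ge k(1-\eta)-h(\eta)$.

(ii) Every OT protocol with $\epsilon_1+\epsilon_3\le\frac12$ has $\epsilon_2\ge1-h(\epsilon_1+\epsilon_3)$.

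In particular, neither task is possible with all three errors at most $1/20$.

**Remark 1.** For Gaussian noise of variance $2\gamma^2$ we have $\nu_\theta=\mu$, so domination holds with equality. This recovers [10, Theorem 1].

Next we determine when simulation is possible. Put $\Lambda_\theta=\hat m_\theta/\hat\mu^2$.

**Theorem 2 (Cost of simulation).** Consider an additive UNC.

(i) If some $\Lambda_\theta$ is a characteristic function, there is an $(n,0,0)$-simulation for every $n$.

(ii) Otherwise there is a $c>0$ such that, for each $\epsilon<1/5$ and all sufficiently large $n$, every $(n,\ell,\epsilon)$-simulation has $\ell\ge cn$.

In case (ii) we say that the channel has *linear cost*.

**Remark 2.** Part (ii) persists if the parties have unlimited ideal commitments and trusted public coins. Indeed, (S1)–(S3) concern parties who follow the protocol. For them a commitment is a delayed message, and a coin can be tossed and announced by Alice.

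Our main result separates the two criteria arbitrarily close to the Gaussian UNC.

**Theorem 3 (Nearly Gaussian noise).** For every $\beta>0$ there are numbers $2<\rho_1<\rho_2<\rho_3<\infty$ such that $\mathrm{NL}_\beta[\gamma^2,\delta^2]$, with unconstrained inputs and a constant level, has the following properties.

(i) If $\delta^2/\gamma^2<\rho_1$, Alice can commit to Bob at a positive rate with vanishing errors.

(ii) If $\delta^2/\gamma^2\ge\rho_2$, the conclusions of Theorem 1 hold.

(iii) If $\delta^2/\gamma^2\ge\rho_3$, the channel has a perfect noiseless simulation. If $\delta^2/\gamma^2<\rho_3$, it has linear cost.

Moreover, $\rho_3\to2$ as $\beta\to0$.

For $\delta^2/\gamma^2\in[\rho_2,\rho_3)$, then, no number of channel uses gives one commitment, and no number of commitments simulates the channel. The analogue of [10, Theorem 1] is true on this interval, while the analogue of the lemma used to prove it is false. We do not locate the commitment threshold within $[\rho_1,\rho_2]$, and we do not estimate $\rho_3-\rho_2$.

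The binary symmetric UNC has no such gap [7], but three letters suffice.

**Theorem 4 (A ternary channel).** Consider the additive UNC on $\mathbb Z_3$ with
$$m_\theta=(1-\theta)\left(\tfrac12,\tfrac14,\tfrac14\right)+\theta\left(\tfrac9{26},\tfrac8{26},\tfrac9{26}\right),\qquad\theta\in[0,1].$$
It satisfies the conclusions of Theorem 1 and has linear cost. Both statements remain true if the constant level is replaced, in the channel and in (S1), by an arbitrary sequence of levels fixed in advance.

## V. Proofs

### A. Converse: Proof of Theorem 1

Fix a level $\theta$ as in the hypothesis and run the protocol honestly. Write the noise as $\mathbf Z=\mathbf N+\mathbf E$, with $\mathbf N\sim\mu^{\otimes n}$ and $\mathbf E\sim\nu_\theta^{\otimes n}$ independent. The whole run is a function of $(K_A,K_B,\mathbf Z)$.

Either party can reproduce this run by selecting the floor and generating $\mathbf E$ itself. Alice would add $E_i$ before transmission, and Bob after reception. We call this the *elastic attack*. The attacker's view is its honest view together with $\mathbf E$.

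Let $V$ be the view of one party and $V^\circ$ the view of the other. Define
$$\Gamma=\begin{cases}(M,\ \mathbf X+\mathbf E)=(M,\ \mathbf Y-\mathbf N)&\text{if }V=V_A,\\ (M,\ \mathbf Y-\mathbf E)=(M,\ \mathbf X+\mathbf N)&\text{if }V=V_B.\end{cases}$$
In both cases $\Gamma$ is a function of $(V,\mathbf E)$, and also a function of $(V^\circ,\mathbf N)$.

**Lemma 1.** The views $V$ and $V^\circ$ are independent given $\Gamma$. For every finite-valued function $F$ of $V$,
$$H(F|V^\circ,\mathbf E)\le H(F|\Gamma).\tag{1}$$

*Proof.* The variable $\Gamma$ is the transcript of a noiseless protocol in which the first party privately generates $\mathbf E$ and the second privately generates $\mathbf N$. Claim 1 gives the independence.

For (1), put $T_i=(V^\circ,E_1,\dots,E_{i-1},N_{i+1},\dots,N_n)$. The pair $(F,T_i)$ is a function of $Z_i$ and of variables independent of $(N_i,E_i)$. Hence $(F,T_i)\leftrightarrow Z_i\leftrightarrow(N_i,E_i)$ is a Markov chain, and
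$$\begin{aligned}I(F;N_i|T_i)&=\mathbb E\,D\big(P_{Z_i|F,T_i}\mathsf K_N\,\big\|\,P_{Z_i|T_i}\mathsf K_N\big)\\&\le\mathbb E\,D\big(P_{Z_i|F,T_i}\mathsf K_E\,\big\|\,P_{Z_i|T_i}\mathsf K_E\big)=I(F;E_i|T_i).\end{aligned}$$
So $H(F|T_i,E_i)\le H(F|T_i,N_i)$. The tuples $(T_i,E_i)$ and $(T_{i+1},N_{i+1})$ contain the same variables, so these inequalities chain to
$$H(F|V^\circ,\mathbf E)\le H(F|V^\circ,\mathbf N).$$
The right side is at most $H(F|\Gamma)$, because $\Gamma$ is a function of $(V^\circ,\mathbf N)$. ∎

**(i) Commitment.** Let $V$ be the committer's view. The committer mounts the elastic attack, computes $\Gamma$, and draws a fresh view $V'$ from the law of $V$ given $\Gamma$. Let $C'$ be the string in $V'$.

By Lemma 1, $(V',V^\circ)$ has the same law as $(V,V^\circ)$. The honest openings computed from $V$ and $V'$ are therefore both accepted with probability at least $1-2\epsilon_1$. Binding then forces $\mathbb P(C'\ne C)\le\eta$, and
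$$k-\epsilon_2\overset{(a)}\le H(C|V^\circ,\mathbf E)\overset{(b)}\le H(C|\Gamma)\overset{(c)}\le h(\eta)+k\eta .$$
Here (a) is concealment against the other party's elastic attack, (b) is (1), and (c) is Fano's inequality for the chain $C\leftrightarrow\Gamma\leftrightarrow C'$.

**(ii) Oblivious transfer.** Let $V$ be the sender's view. When $j=0$, the receiver's output equals $F_0$ except with probability $\epsilon_1$, and it is independent of $F_0$ given $\Gamma$. Hence some function $f$ satisfies $\mathbb P(f(\Gamma)\ne F_0)\le\epsilon_1$ when $j=0$.

A sender who mounts the elastic attack sees whether $f(\Gamma)=F_0$. So $\mathbb P(f(\Gamma)\ne F_0)\le\epsilon_1+\epsilon_3$ when $j=1$. Apply the privacy requirement to the receiver's elastic attack with $j=1$. By (1) and Fano's inequality,
$$1-\epsilon_2\le H(F_0|V^\circ,\mathbf E)\le h(\epsilon_1+\epsilon_3).$$

The last assertion of the theorem follows from $h(0.15)<0.61$. ∎

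### B. Cost of Simulation: Proof of Theorem 2

For (i), let $N''$ have characteristic function $\Lambda_\theta$ and let $N,N'\sim\mu$, all independent. In each use, Alice sends $W=x+N+N''$ and Bob outputs $W+N'$. The total noise has law $m_\theta$. The message $W$ can be generated from $x+N$, and whatever Alice sends acts as a channel input at the floor. This is the simulation of [10] with one extra summand.

For (ii), we construct a test that the channel passes and that a cheap simulation fails.

**Step 1: Witnesses.** Fix $\theta$. The function $\Lambda_\theta$ is continuous and Hermitian, and $\Lambda_\theta(0)=1$. It is not a characteristic function, so Bochner's theorem gives finitely many $t_j$ and $c_j\in\mathbb C$ with $\sum_{j,l}c_j\bar c_l\Lambda_\theta(t_j-t_l)<0$. Define the bounded real function
$$\psi(z)=\sum_{j,l}c_j\bar c_l\,\frac{e^{i(t_j-t_l)z}}{\hat\mu(t_j-t_l)^2}.$$
Then $\int\psi\,m_\theta<0$, whereas for independent $N,N'\sim\mu$,
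$$\mathbb E\,\psi(z+N+N')=\Big|\sum_jc_je^{it_jz}\Big|^2\ge0\quad\text{for all }z.\tag{2}$$
The inequality $\int\psi\, m_\theta<0$ persists at nearby levels. By compactness and rescaling, there are $\tau>0$ and a finite set $\Psi$ of such functions, each bounded by $1$ in absolute value, with
$$\min_{\psi\in\Psi}\int\psi\,m_\theta\le-\tau\quad\text{for every }\theta\in\mathcal S.$$

**Step 2: The test.** Put $c=\tau^2/32$, and choose $\kappa$ with $\omega(\kappa)\le\tau/8$. Run the simulation on a random input $\mathbf X\sim g_\kappa^{\otimes n}$, and consider the event
$$\mathcal T=\Big\{\min_{\psi\in\Psi}\frac1n\sum_{i=1}^n\psi(Y_i-X_i)\le-\frac\tau2\Big\}.$$
By (S1) and Hoeffding's inequality,
$$\mathbb P(\mathcal T)\ge1-\epsilon-e^{-cn}.\tag{3}$$

Let $\pi_{\mathbf v}$ be the law of $\mathbf X$ given $\mathbf X+\mathbf N=\mathbf v$, and let $\pi'_{\mathbf w}$ be the law of $\mathbf w+\mathbf N$. If $(\mathbf X,\mathbf Y)\sim\pi_{\mathbf v}\otimes\pi'_{\mathbf w}$, the differences $Y_i-X_i$ are independent. By Claim 2, each is within statistical distance $\tau/8$ of $w_i-v_i+N+N'$. By (2), each $\psi(Y_i-X_i)$ then has mean at least $-\tau/4$. Hoeffding's inequality gives
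$$(\pi_{\mathbf v}\otimes\pi'_{\mathbf w})(\mathcal T)\le|\Psi|e^{-cn}\quad\text{for all }\mathbf v,\mathbf w.\tag{4}$$

**Step 3: Using the simulators.** Let $U_A=(M,R_A)$ and $U_B=(M,R_B)$. In the ideal experiment of (S2), the law $\Pi(\cdot|u)$ of $\mathbf X$ given $U_B=u$ is a mixture of the $\pi_{\mathbf v}$. We fix a version for which this holds at every $u$. The real and ideal laws of $(U_B,\mathbf X)$ are within $\epsilon$, and so are their marginals on $U_B$. Hence the real laws satisfy
$$\mathrm{SD}(P_{U_B,\mathbf X},\,P_{U_B}\Pi)\le2\epsilon .$$

Toss a fresh coin whose success probability is the density of $\min(P_{U_B,\mathbf X},P_{U_B}\Pi)$ with respect to $P_{U_B,\mathbf X}$, evaluated at $(U_B,\mathbf X)$. The success event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\ge1-2\epsilon,\qquad\mathbb P(\mathbf X\in\cdot\,,\mathcal E\mid U_B)\le\Pi(\cdot|U_B).$$
In the same way, (S3) gives an event $\mathcal E'$, determined by $(U_A,\mathbf Y)$ and another fresh coin, with
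$$\mathbb P(\mathcal E')\ge1-2\epsilon,\qquad\mathbb P(\mathbf Y\in\cdot\,,\mathcal E'\mid U_A)\le\Pi'(\cdot|U_A).$$
Here each $\Pi'(\cdot|u)$ is a mixture of the $\pi'_{\mathbf w}$.

**Step 4: Accounting for the dealer.** Let $U=(M,R_A,R_B)$. By Claim 1, the pairs $(\mathbf X,1_{\mathcal E})$ and $(\mathbf Y,1_{\mathcal E'})$ are independent given $U$. Put
$$p_A=P_{R_A|U_B}(R_A|U_B),\qquad p_B=P_{R_B|U_A}(R_B|U_A).$$
Conditioning on $U$ increases the two bounds of Step 3 by factors of at most $1/p_A$ and $1/p_B$. With (4) and $\min(1,x)\le\sqrt x$, this gives
$$\mathbb P(\mathcal T\cap\mathcal E\cap\mathcal E'\mid U)\le\sqrt{\frac{|\Psi|e^{-cn}}{p_Ap_B}} .$$
Now $\mathbb E[1/p_A]$ is at most the number of values of $R_A$, and likewise for $R_B$. The product of these two numbers is at most $2^\ell$. By the Cauchy–Schwarz inequality and (3),
$$1-5\epsilon-e^{-cn}\le\sqrt{|\Psi|\,2^\ell e^{-cn}} .$$
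For fixed $\epsilon<1/5$ this yields $\ell\ge cn\log_2e-O(1)$, which is at least $cn$ for large $n$. ∎

### C. Domination from a Signed Convolution Factor

By Theorem 2, noiseless simulation requires $\nu_\theta=\lambda*\mu$ for a *probability* law $\lambda$. The next lemma shows that domination tolerates negative values of $\lambda$, provided its weighted autocorrelations stay nonnegative.

**Lemma 2.** Let $\mu,\nu$ be positive densities. Let $\lambda$ be a real integrable function with $\nu=\lambda*\mu$ and $|\lambda|*\mu\le c_1\nu$ everywhere, for some constant $c_1$. Suppose that
$$\Omega(a,a'):=\frac{\mu(a)}{\mu(a')}\sup_z\frac{\nu(z-a')}{\nu(z-a)}$$
is finite for all $a,a'$. Call a positive measurable function $w$ *admissible* if $w(a)\le\Omega(a,a')w(a')$ for all $a,a'$. Suppose that for every admissible $w$ and all $b\ne b'$,
$$J_w(b,b'):=\int\lambda(b-a)\lambda(b'-a)w(a)\,da\ge0\tag{5}$$
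whenever the integral converges absolutely. Then $\nu$ dominates $\mu$.

*Proof.* Fix a law $Q$ and a signed measure $\Delta=\zeta Q$ with $\zeta$ bounded. For a channel $\mathsf K$ put $\chi(\mathsf K)=\int(\Delta\mathsf K)^2/(Q\mathsf K)$. We first show that $\chi(\mathsf K_N)\le\chi(\mathsf K_E)$. Define
$$q(b)=\int\frac{\mu(z-b)}{m(z)}Q(dz),\qquad\tilde q(a)=\int\frac{\nu(z-a)}{m(z)}Q(dz),$$
$$\xi(b)=\frac1{q(b)}\int\frac{\mu(z-b)}{m(z)}\Delta(dz).$$
Then $Q\mathsf K_E=\nu q$, $\ Q\mathsf K_N=\mu\tilde q$ and $\Delta\mathsf K_E=\nu q\xi$, with $|\xi|\le\|\zeta\|_\infty$. In particular, $q$ and $\tilde q$ are positive and finite almost everywhere. Since $\Omega$ is finite, $\tilde q$ is finite everywhere and $w=\mu/\tilde q$ is admissible.

The identity $\nu(z-a)=\int\lambda(b-a)\mu(z-b)\,db$ gives
$$\tilde q(a)=\int\lambda(b-a)q(b)\,db,\qquad\Delta\mathsf K_N(a)=\mu(a)\int\lambda(b-a)q(b)\xi(b)\,db .$$
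Also $\int|\lambda(b-a)|q(b)\,db\le c_1\tilde q(a)$. As $\int w\tilde q^2=1$ and $\xi$ is bounded, the multiple integrals below converge absolutely. We obtain
$$\begin{aligned}\chi(\mathsf K_E)-\chi(\mathsf K_N)&\overset{(a)}=\int w(a)\Big[\tilde q(a)\!\int\!\lambda(b-a)q(b)\xi(b)^2db-\Big(\int\!\lambda(b-a)q(b)\xi(b)\,db\Big)^2\Big]da\\&\overset{(b)}=\frac12\iiint w(a)\lambda(b-a)\lambda(b'-a)\,q(b)q(b')\big(\xi(b)-\xi(b')\big)^2\,db\,db'\,da\\&\overset{(c)}=\frac12\iint J_w(b,b')\,q(b)q(b')\big(\xi(b)-\xi(b')\big)^2\,db\,db'\ \ge\ 0 .\end{aligned}$$
Here (a) uses $\nu(b)=\int\mu(a)\lambda(b-a)\,da$, (b) substitutes the formula for $\tilde q$ and symmetrizes in $b,b'$, and (c) is Fubini's theorem.

Now take laws $P,Q$ and put $Q_s=(1-s)Q+sP$. For $0<s<1$, the measure $P-Q$ has a bounded density with respect to $Q_s$. Taylor's formula gives
$$y\ln\frac yx-y+x=\int_0^1\frac{(1-s)(y-x)^2}{(1-s)x+sy}\,ds,$$
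and therefore, in nats,
$$D(P\mathsf K\|Q\mathsf K)=\int_0^1(1-s)\int\frac{((P-Q)\mathsf K)^2}{Q_s\mathsf K}\,ds .$$
Apply the first part to $Q_s$ and $\Delta=P-Q$, for each $s$. ∎

### D. Nearly Gaussian Noise: Proof of Theorem 3

Divide all signals by $\gamma\beta$, and index the levels by $\rho=\theta^2/\gamma^2\in[1,\delta^2/\gamma^2]$. With $\mu=m_1$,
$$\hat m_\rho(t)=\frac{e^{-\rho t^2/(2\beta^2)}}{1+\rho t^2},\qquad\Lambda_\rho(t)=e^{-(\rho-2)t^2/(2\beta^2)}\,\frac{(1+t^2)^2}{1+\rho t^2}.$$
Let $\varphi_u$ be the $\mathcal N(0,u^2)$ density, and let $f_\rho(x)=e^{-|x|/\sqrt\rho}/(2\sqrt\rho)$ be the density of $\sqrt\rho L$. Put $r=1/\rho$. We have
$$\frac{1+t^2}{1+\rho t^2}=r+\frac{1-r}{1+\rho t^2},\qquad\frac{(1+t^2)^2}{1+\rho t^2}=rt^2+r(2-r)+\frac{(1-r)^2}{1+\rho t^2}.$$
For $\rho>1$, the first identity gives $m_\rho=\mu*\nu_\rho$ with
$$\nu_\rho=r\varphi_s+(1-r)f_\rho*\varphi_s,\qquad s^2=(\rho-1)/\beta^2 .\tag{6}$$
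So the channel satisfies Definition 1. For $\rho>2$, put $\sigma^2=(\rho-2)/\beta^2$. The second identity gives $\Lambda_\rho=\hat\lambda_\rho$, and hence $\nu_\rho=\lambda_\rho*\mu$, where
$$\lambda_\rho(x)=\varphi_\sigma(x)\Big[r(2-r)+\frac r{\sigma^2}-\frac{rx^2}{\sigma^4}\Big]+(1-r)^2(f_\rho*\varphi_\sigma)(x).\tag{7}$$

**(a) The threshold $\rho_1$.** The quantity
$$\Lambda_\rho(2)=\frac{25\,e^{-2(\rho-2)/\beta^2}}{1+4\rho}$$
decreases strictly to $0$ as $\rho$ grows, and equals $25/9$ at $\rho=2$. Let $\rho_1>2$ be the point where it equals $2$. Appendices A and B prove part (i) by emulating a binary UNC.

**(b) The threshold $\rho_3$.** Let $\mathcal R$ be the set of $\rho\ge1$ for which $\Lambda_\rho$ is a characteristic function. It is closed, by Lévy's continuity theorem. It does not meet $[1,\rho_1]$, where $\Lambda_\rho(2)\ge2$. For $\rho>2$, we have $\rho\in\mathcal R$ exactly when $\lambda_\rho\ge0$.

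By the symmetry of $L$ and the bound $\cosh y\ge y^2/2$,
$$\frac{(f_\rho*\varphi_\sigma)(x)}{\varphi_\sigma(x)}=\mathbb E\Big[\cosh\Big(\frac{x\sqrt\rho L}{\sigma^2}\Big)e^{-\rho L^2/(2\sigma^2)}\Big]\ge\frac{\rho x^2}{2\sigma^4}\,\mathbb E\big[L^2e^{-\rho L^2/(2\sigma^2)}\big].$$
Comparing this with the negative term in (7), we see that $\lambda_\rho\ge0$ whenever
$$(\rho-1)^2\;\mathbb E\Big[L^2\exp\Big(-\frac{\rho\beta^2L^2}{2(\rho-2)}\Big)\Big]\ge2 .\tag{8}$$
For fixed $\beta$, (8) holds for all large $\rho$. So $\rho_3:=\min\mathcal R$ exists and exceeds $\rho_1$, and Theorem 2 gives part (iii). For fixed $\rho>2$, (8) holds for all small $\beta$, because $\mathbb EL^2=2$. Hence $\rho_3\to2$ as $\beta\to0$.

**(c) The threshold $\rho_2$.** We apply Lemma 2 slightly below $\rho_3$. The following estimates are proved in Appendix C.

**Claim 3.** There are $c_0,x_0\ge1$, depending only on $\beta$, such that for all $\rho\in[\rho_1,\rho_3]$,
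$$c_0^{-1}f_1\le\mu\le c_0f_1,\qquad c_0^{-1}f_\rho\le\nu_\rho\le c_0f_\rho,\qquad|\lambda_\rho|\le c_0f_\rho,$$
and $\lambda_\rho(x)\ge c_0^{-1}f_\rho(x)$ whenever $|x|\ge x_0$.

We repeatedly use
$$f_\rho(x+u)\le e^{|u|/\sqrt\rho}f_\rho(x)\le e^{|u|}f_\rho(x).\tag{9}$$
Since $\rho>2$, Claim 3 and (9) give
$$|\lambda_\rho|*\mu\le c_0^2f_\rho\int e^{|u|/\sqrt2}f_1(u)\,du\le4c_0^3\nu_\rho,\qquad\Omega(a,a')\le c_0^4e^{2|a-a'|}.$$
It remains to check (5).

Let $\varepsilon(\rho)=\sup_x\max(-\lambda_\rho(x),0)$. Negative values occur only in $[-x_0,x_0]$, the function (7) is jointly continuous in $(\rho,x)$, and $\lambda_{\rho_3}\ge0$. Hence $\varepsilon(\rho)\to0$ as $\rho\uparrow\rho_3$.

Fix an admissible $w$ and $b<b'$, and put $d=b'-b$. If $\lambda_\rho(b-a)<0$, then $|a-b|\le x_0$, and so
$$|\lambda_\rho(b'-a)|\le c_0e^{x_0}f_\rho(d),\qquad w(a)\le c_0^4e^{2x_0}w(b).$$
The same holds with $b$ and $b'$ exchanged. The negative part of the integrand in (5) therefore has integral at most
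$$2x_0c_0^5e^{3x_0}\,\varepsilon(\rho)\cdot f_\rho(d)\big(w(b)+w(b')\big).\tag{10}$$

Next let $a\in[b-x_0-1,\,b-x_0]$. Both $b-a$ and $b'-a$ are at least $x_0$, so
$$\lambda_\rho(b-a)\ge\frac{e^{-x_0-1}}{2c_0\sqrt{\rho_3}},\qquad\lambda_\rho(b'-a)\ge\frac{e^{-x_0-1}}{c_0}f_\rho(d),\qquad w(a)\ge\frac{e^{-2x_0-2}}{c_0^4}w(b).$$
The symmetric bounds hold on the disjoint interval $[b'+x_0,\,b'+x_0+1]$. The positive part of the integrand therefore has integral at least
$$\frac{e^{-4x_0-4}}{2c_0^6\sqrt{\rho_3}}\cdot f_\rho(d)\big(w(b)+w(b')\big).\tag{11}$$

The ratio of (10) to (11) is $\varepsilon(\rho)$ times a constant that depends only on $\beta$. Choose $\rho_2\in(\rho_1,\rho_3)$ at which this ratio is at most $1$. Then (5) holds for all $w,b,b'$, and $\nu_{\rho_2}$ dominates $\mu$. Whenever $\delta^2/\gamma^2\ge\rho_2$, the channel has $\rho_2$ among its levels, so Theorem 1 gives part (ii). ∎

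### E. The Ternary Channel: Proof of Theorem 4

Put
$$\mu=\tfrac14(2,1,1),\qquad\nu=\tfrac1{13}(5,3,5),\qquad\lambda=\tfrac1{13}(7,-1,7).$$
Direct computation gives $\lambda*\mu=\nu$ and $\mu*\nu=\frac1{26}(9,8,9)$. So $m_\theta=\mu*\nu_\theta$ with $\nu_\theta=(1-\theta)(1,0,0)+\theta\nu$. Since $\hat\mu=\frac14$ at the nonzero frequencies, Definition 1 is satisfied.

Here $\Omega\le2\cdot\frac53$, so every admissible $w$ has $\max w\le\frac{10}3\min w$. For $b\ne b'$, the pair $\{b-a,b'-a\}$ runs once through the two-element subsets of $\mathbb Z_3$. Thus
$$169\,J_w(b,b')\ge49\min w-14\max w\ge\tfrac73\min w>0 .$$
By Lemma 2, $\nu$ dominates $\mu$, and Theorem 1 applies at $\theta=1$. It also applies when the levels may vary, because its proof uses only constant sequences of levels.

On the other hand, $\mu*\mu=\frac1{16}(6,5,5)$. The function $\psi(z)=1_{\{z=1\}}-\frac5{16}$ therefore satisfies $\mathbb E\psi(z+N+N')\ge0$ for all $z$. At every level,
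$$\int\psi\,m_\theta\le\frac4{13}-\frac5{16}=-\frac1{208}.$$
Steps 2–4 of Section V-B now apply with $\Psi=\{\psi\}$ and $\tau=1/208$. One witness serves all levels, so (3) also holds when the levels vary from use to use. ∎

## Appendix

### A. The Achievability Protocol

We prove Theorem 3(i) in the normalization of Section V-D. We use the following result [8, Theorem 4.1]. Suppose $0<p<p'<2p(1-p)$. Then the binary UNC with crossover probability in $[p,p']$ gives commitment with vanishing errors at every rate below
$$h(p)-h\Big(\frac{p'-p}{1-2p}\Big)>0 .$$

Let $\bar\rho=\delta^2/\gamma^2<\rho_1$, and put
$$\alpha=\hat\mu(2)+2\omega(\kappa),\qquad\alpha'=\frac{8\,\hat m_{\bar\rho}(2)}{16+\kappa^2}.$$
As $\kappa\to0$, we have $\alpha\to\hat\mu(2)<1$ and $\alpha'/\alpha^2\to\Lambda_{\bar\rho}(2)/2>1$. Also $\alpha'\le\hat\mu(2)/2$. Fix $\kappa$ with $\alpha^2<\alpha'<\alpha<1$. Then $p=(1-\alpha)/2$ and $p'=(1-\alpha')/2$ satisfy the hypothesis above.

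The parties run the protocol of [8] and carry out each binary transmission as follows.

**(T1)** To transmit $u\in\{\pm1\}$, Alice draws $X$ from the density $g_\kappa(x)(1+u\sin2x)$ and sends it over the normal–Laplace UNC.

**(T2)** On receiving $Y$, Bob draws $U'\in\{\pm1\}$ with mean $\sin2Y$ and treats it as the received bit.

### B. Security Analysis

It suffices to reproduce every execution, honest or not, over the binary UNC.

**(i) Soundness.** The noise is symmetric, so $\mathbb E[U'|X]=\hat m_\rho(2)\sin2X$ at level $\rho$. Also
$$\mathbb E[\sin2X\mid u]=u\int g_\kappa(x)\sin^22x\,dx=\frac{8u}{16+\kappa^2}.$$
Thus $u\mapsto U'$ is a binary symmetric channel with correlation in $[\alpha',\alpha]$. Its crossover probability lies in $[p,p']$.

**(ii) Concealment.** We may assume that Bob selects the floor. Let $X_0\sim g_\kappa$ be independent of $N\sim\mu$, and put $\xi_0(y)=\mathbb E[\sin2X_0\mid X_0+N=y]$. Given $u$, Bob's output has density
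$$(g_\kappa*\mu)(y)\big(1+u\,\xi_0(y)\big).$$
Claim 2 gives $|\xi_0(y)-\hat\mu(2)\sin2y|\le2\omega(\kappa)$, so $|\xi_0|\le\alpha$. A receiver in the binary UNC can select crossover probability $p$, obtain a bit $u'$, and sample from the density $(g_\kappa*\mu)(y)(1+u'\xi_0(y)/\alpha)$. Since $\mathbb E[u'|u]=\alpha u$, this reproduces Bob's output exactly.

**(iii) Binding.** If Alice selects level $\rho$ and input $x$, then $U'$ has mean $\hat m_\rho(2)\sin2x\in[-\alpha,\alpha]$. A sender in the binary UNC obtains the same law by selecting crossover probability $p$ and sending a random bit of mean $\hat m_\rho(2)\sin(2x)/\alpha$.

These reductions act on one channel use at a time, so they cover adaptive strategies. The three guarantees of [8] therefore carry over. ∎

### C. Proof of Claim 3

By (9), for every $\rho\ge1$ and $u>0$,
$$\mathbb E e^{-u|G|}\le\frac{(f_\rho*\varphi_u)(x)}{f_\rho(x)}\le\mathbb E e^{u|G|}.$$
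Since $\mu=f_1*\varphi_{1/\beta}$, this gives the bounds on $\mu$.

For $\rho\in[\rho_1,\rho_3]$, the widths $s$ and $\sigma$ stay in a compact subset of $(0,\infty)$, and $1-r\ge\frac12$. So the convolution terms in (6) and (7) lie between fixed positive multiples of $f_\rho$.

Each remaining term is a Gaussian density times a polynomial with bounded coefficients. Its ratio to $f_\rho$ is bounded and tends to $0$ as $|x|\to\infty$, uniformly in $\rho$. This gives the upper bounds on $\nu_\rho$ and $|\lambda_\rho|$, and the lower bound on $\lambda_\rho$ outside a fixed interval. The remaining term in (6) is positive, so the lower bound on $\nu_\rho$ holds everywhere. ∎
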